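\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Adj}{\mathit{Adj}}
\newcommand{\NE}{\mathit{NE}}
\newcommand{\pass}{\mathit{pass}}
\newcommand{\protest}{\mathit{protest}}
\newcommand{\B}{\mathcal{B}}

\title{A Short Completeness Proof for\\ Functional Dependence in Strategic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harjes and Naumov axiomatized functional dependence between strategies in pure Nash equilibria of finite games over a fixed finite undirected graph. This paper gives a shorter, self-contained proof of their completeness theorem. The proof uses a single game, whose equilibria are the profiles that locally look like rows of a classical Armstrong table. It needs no matching pennies, no induction on paths, and no products of games.
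\end{abstract}

\section{Introduction}

\noindent{\bf Functional Dependence.}
Consider a game in which players $a$ and $c$ each pick 0 or 1, while player $b$ either passes or protests. Player $b$ is rewarded for protesting if the two numbers differ, and for passing if they are equal. Each of $a$ and $c$ is fined for picking 1 while $b$ protests, and is otherwise paid nothing.

A protest cannot occur in a Nash equilibrium of this game: it would drive both $a$ and $c$ to 0, and then $b$ would rather pass. So $b$ passes, which is his best response only if the two numbers are equal. The equilibria are therefore the two rows of Table~\ref{table}.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
$a$ & $b$ & $c$\\ \hline
0 & $\pass$ & 0\\
1 & $\pass$ & 1
\end{tabular}
\caption{Equilibria of the Protest Game}\label{table}
\end{table}

In this table, the strategy of $a$ determines that of $c$, which is written $a\rhd c$. The statement $b\rhd c$ is false. Relation $\rhd$ is the functional dependence of database theory, whose laws for arbitrary tables were found by Armstrong~\cite{a74}.

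\vspace{2mm}
\noindent{\bf Dependency Graphs.}
In a game over a graph~\cite{kls01}, the players are the vertices, and a player's pay-off is affected only by himself and his neighbors. The game above is a game over the path $a-b-c$. Fixing the graph can create new laws. For instance, $a\rhd d\rightarrow b,c\rhd d$ holds in every game over the path $a-b-c-d$.

Harjes and Naumov~\cite{hn13sr} showed that, for finite games over any finite undirected graph, all such laws follow from Armstrong's axioms and one further axiom, Contiguity. Their completeness proof, given in~\cite[Section 6]{hn13arxiv}, has sixteen lemmas. For every set of vertices it builds a game with matching pennies on each edge. It analyzes that game by induction on paths, through an equivalence relation on the vertices, and it then develops a product construction to combine all these games. This is the only earlier proof that we know. (We have not consulted the later journal version of their paper.)

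\vspace{2mm}
\noindent{\bf The Short Proof.}
We prove the same theorem with three lemmas and one game. Start from a table that has exactly the required dependencies. Pay each player for a neighborhood that looks like a row of the table, and let him protest otherwise. As in the opening example, a protest removes its own cause, so the equilibria are exactly the profiles that locally look like rows. One application of Contiguity shows that these profiles still satisfy the dependencies of the table.

Several ingredients come from earlier work. The table, with one row per closed set, is the standard Armstrong relation~\cite{a74,bdfs84}, and the use of maximal non-determining sets follows Mannila and R\"aih\"a~\cite{mr86}. From Harjes and Naumov we take the soundness argument, the setting of a maximal consistent set, and three ideas: players inside a closed set pass while the others share a value; local agreement is enforced by strategies never used in equilibrium; and Contiguity is applied to a cut whose borders lie in a closed set. Gottlob, Greco, and Scarcello~\cite{ggs05} describe equilibria by local constraints. Apt, Rossi, and Venable~\cite{arv08} turn satisfiable constraints into a game, which may have equilibria that are not solutions. Our contribution is the protest rule, which excludes such equilibria on the given graph, and a cut read off directly from two equilibria.

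\section{Syntax and Semantics}

The definitions and axioms are those of~\cite{hn13sr}. Throughout, $\Gamma=(V,E)$ is a finite simple undirected graph, and $\Adj^+(v)$ consists of vertex $v$ and its neighbors. A {\em cut} is a pair $(U,W)$ with $U\subseteq V$ and $W=V\setminus U$. Inside formulas, a comma denotes union and a vertex stands for its singleton.

\begin{definition}
The border $\B(U)$ of a set $U\subseteq V$ consists of the vertices of $U$ that have a neighbor outside $U$.
\end{definition}

\begin{definition}
The formulas in $\Phi(\Gamma)$ are built by the connective $\rightarrow$ from $\bot$ and the atoms $A\rhd B$, where $A,B\subseteq V$. Formula $\neg\phi$ abbreviates $\phi\rightarrow\bot$.
\end{definition}

\begin{definition}
A game over $\Gamma$ gives each player $v\in V$ a finite set of strategies and a real-valued pay-off that is a function of the strategies chosen in $\Adj^+(v)$.
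\end{definition}

Let $\NE(G)$ be the set of pure Nash equilibria of game $G$, that is, of strategy profiles in which no player gains by changing only his own strategy. Profiles $\mathbf s$ and $\mathbf t$ {\em agree on} $A$, written $\mathbf s=_A\mathbf t$, if $s_v=t_v$ for all $v\in A$.

\begin{definition}
$G\vDash A\rhd B$ means that any two profiles in $\NE(G)$ that agree on $A$ also agree on $B$. Relation $\vDash$ extends to $\bot$ and $\rightarrow$ as in classical propositional logic.
\end{definition}

\section{Axioms}

The system has Armstrong's three axioms and one axiom that refers to the graph.
\begin{enumerate}
\item Reflexivity: $A\rhd B$, for $B\subseteq A$.
\item Augmentation: $A\rhd B\rightarrow A,C\rhd B,C$.
\item Transitivity: $A\rhd B\rightarrow(B\rhd C\rightarrow A\rhd C)$.
\item Contiguity: $A,B\rhd C\rightarrow \B(U),\B(W),B\rhd C$, for a cut $(U,W)$ with $A\subseteq U$ and $C\subseteq W$.
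\end{enumerate}
Notation $\vdash_\Gamma\phi$ means that Modus Ponens derives $\phi$ from these axioms and propositional tautologies. Allowing a side of a cut to be empty does not change the system: if $U=\varnothing$, then Contiguity is a tautology, and if $W=\varnothing$, then its conclusion is an instance of Reflexivity.

\section{Examples}

The following derivation from~\cite{hn13sr} illustrates the role of Contiguity.

\begin{proposition}\label{path}
If $\Gamma$ is the path $a-b-c-d$, then $\vdash_\Gamma a\rhd d\rightarrow b,c\rhd d$.
\end{proposition}
\begin{proof}
The cut $(\{a,b\},\{c,d\})$ has borders $\{b\}$ and $\{c\}$. The formula is the instance of Contiguity for this cut with $A=\{a\}$, $B=\varnothing$, and $C=\{d\}$.
\end{proof}

The table with rows $(0,0,0,0)$ and $(1,0,0,1)$ violates this formula. Note that profile $(1,0,0,0)$ agrees with one of these rows on every neighborhood $\Adj^+(v)$ of the path. Hence it is an equilibrium whenever both rows are, and it destroys the dependency $a\rhd d$. The point of the completeness proof is that such mixing of rows does no harm to a table that obeys Contiguity.

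\section{Soundness}

\begin{theorem}[Harjes and Naumov]
If $\vdash_\Gamma\phi$, then $G\vDash\phi$ for every game $G$ over $\Gamma$.
\end{theorem}
\begin{proof}
Tautologies are true in $G$, and Modus Ponens preserves truth. Reflexivity and Augmentation hold because two profiles agree on a union exactly when they agree on both parts. Transitivity is the composition of two implications.

For Contiguity, let $G\vDash A,B\rhd C$, and let $\mathbf s,\mathbf t\in\NE(G)$ agree on $\B(U)\cup\B(W)\cup B$. Let $\mathbf e$ be the profile equal to $\mathbf s$ on $U$ and to $\mathbf t$ on $W$. If $v\in U$, then $\Adj^+(v)\subseteq U\cup\B(W)$, and on this set $\mathbf e$ agrees with $\mathbf s$. So $v$ has no profitable deviation from $\mathbf e$. The same holds for $v\in W$, with $\mathbf t$ in place of $\mathbf s$. Thus $\mathbf e\in\NE(G)$. Since $A\subseteq U$ and $\mathbf s=_B\mathbf t$, we have $\mathbf s=_{A,B}\mathbf e$, and hence $\mathbf s=_C\mathbf e$. Finally, $\mathbf e=_C\mathbf t$ because $C\subseteq W$.
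\end{proof}

\section{Completeness}

\begin{theorem}[Harjes and Naumov]\label{completeness}
For every $\phi\in\Phi(\Gamma)$ such that $\nvdash_\Gamma\phi$, there is a finite game $G$ over $\Gamma$ with $G\nvDash\phi$.
\end{theorem}

Fix a maximal consistent set $M\subseteq\Phi(\Gamma)$ containing $\neg\phi$. It contains all axioms and is closed under Modus Ponens.

\begin{definition}
A set $K\subseteq V$ is closed if $A\rhd B\in M$ and $A\subseteq K$ together imply $B\subseteq K$.
\end{definition}

\begin{lemma}\label{closed}
If $A\rhd B\notin M$, then there is a closed set $K$ with $A\subseteq K$ and $B\nsubseteq K$.
\end{lemma}
\begin{proof}
Choose a maximal set $K\supseteq A$ such that $K\rhd B\notin M$. By Reflexivity, $B\nsubseteq K$. Suppose that $C\rhd D\in M$ and $C\subseteq K$. Augmentation gives $K\rhd D,K\in M$, so $D,K\rhd B\notin M$ by Transitivity. Hence $D\subseteq K$ by the maximality of $K$.
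\end{proof}

We now define game $G$. The strategies of player $v$ are $\pass$, $\protest$, and the closed sets that do not contain $v$. For each closed set $K$, the {\em row} $\mathbf r^K$ is the profile
$$
r^K_v=\begin{cases}\pass & \text{if } v\in K,\\ K & \text{if } v\notin K.\end{cases}
$$
Set $V$ is closed, and in row $\mathbf r^V$ everybody passes. Nobody protests in any row. Player $v$ is paid as follows.
\begin{itemize}
\item If a neighbor of $v$ protests, then $v$ gets 1 for passing and 0 for anything else.
\item If no neighbor of $v$ protests, then $v$ gets 2 if the profile agrees with some row on $\Adj^+(v)$, gets 1 if he protests, and gets 0 otherwise.
\end{itemize}
This is a finite game over $\Gamma$.

\begin{lemma}\label{equilibria}
A profile is in $\NE(G)$ if and only if, for each $v\in V$, it agrees with some row on $\Adj^+(v)$. In particular, every row is an equilibrium.
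\end{lemma}
\begin{proof}
$(\Leftarrow)$ Every player gets 2, the largest possible pay-off.

$(\Rightarrow)$ Suppose that $v$ protests in an equilibrium. Then all his neighbors pass, as this is their only best response. So $v$ gets 1, whereas by passing he would make the profile agree with $\mathbf r^V$ on $\Adj^+(v)$ and would get 2. Therefore, nobody protests. Each player could then get 1 by protesting, so his actual pay-off, which is 0 or 2, must be 2.
\end{proof}

\begin{lemma}\label{atoms}
$G\vDash A\rhd B$ if and only if $A\rhd B\in M$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ If $A\rhd B\notin M$, take $K$ from Lemma~\ref{closed}. Equilibria $\mathbf r^K$ and $\mathbf r^V$ coincide exactly at the vertices of $K$. So they agree on $A$ but not on $B$.

$(\Leftarrow)$ Let $A\rhd B\in M$. Suppose that equilibria $\mathbf s$ and $\mathbf t$ agree on $A$, but $s_b\neq t_b$ for some $b\in B$. By Lemma~\ref{equilibria}, neither $s_b$ nor $t_b$ is $\protest$. Thus one of them is a closed set $K$, and $b\notin K$. Define a cut $(U,W)$ by
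$$
W=\{v\in V\mid \text{exactly one of $\mathbf s,\mathbf t$ agrees with $\mathbf r^K$ on $\Adj^+(v)$}\}.
$$
Let $v\in V$ and $x\in\Adj^+(v)\setminus K$. The only row with entry $K$ at $x$ is $\mathbf r^K$. So, by Lemma~\ref{equilibria}, an equilibrium agrees with $\mathbf r^K$ on $\Adj^+(v)$ if and only if its entry at $x$ is $K$. Hence,
\begin{equation}\label{key}
v\in W\quad\Longleftrightarrow\quad \text{exactly one of $s_x,t_x$ is $K$}.
\end{equation}
Taking $v=x=b$ shows that $b\in W$. Taking $v=x\in A\setminus K$ shows that $A\cap W\subseteq K$. Since the right side of~(\ref{key}) does not mention $v$, a vertex $x\notin K$ lies on the same side of the cut as all its neighbors. Thus $\B(U)\cup\B(W)\subseteq K$.

By Reflexivity and Transitivity, $A\rhd b\in M$. Contiguity, applied to the sets $A\cap U$, $A\cap W$, and $\{b\}$, gives
$$
\B(U),\B(W),(A\cap W)\rhd b\in M.
$$
The left side of this atom is contained in the closed set $K$. Therefore $b\in K$, a contradiction.
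\end{proof}

\begin{proof}[Proof of Theorem~\ref{completeness}]
By Lemma~\ref{atoms}, truth in $G$ and membership in $M$ coincide on atoms. Both treat $\bot$ and $\rightarrow$ classically, since $M$ is maximal consistent, so they coincide on all formulas. As $\neg\phi\in M$, we conclude that $G\nvDash\phi$.
\end{proof}

\section{Conclusion}

We have reproved the theorem of Harjes and Naumov for all finite undirected graphs, all formulas of their language, and finite games. The simpler construction also gives smaller counterexamples. In the product game of~\cite{hn13arxiv}, a player with $d\ge 1$ neighbors has at least $(2^d+1)^{2^{|V|}}$ strategies. In our game he has at most $2^{|V|-1}+2$, and there is a second bound that does not depend on the graph.

\begin{corollary}
If $\nvdash_\Gamma\phi$ and $\phi$ contains $k$ distinct atoms, then $\phi$ is false in a game over $\Gamma$ with at most $k+2$ strategies per player and pay-offs in $\{0,1,2\}$.
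\end{corollary}
\begin{proof}
Build $G$ using only the following closed sets: $V$, and one set from Lemma~\ref{closed} for each atom of $\phi$ that is not in $M$. Set $V$ is nobody's strategy, so each player has at most $k+2$ strategies. The proofs of Lemma~\ref{equilibria} and of part $(\Leftarrow)$ of Lemma~\ref{atoms} are unchanged, and part $(\Rightarrow)$ still applies to the atoms of $\phi$. Thus $G$ and $M$ agree on these atoms, and so $G\nvDash\phi$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{arv08}
K.~R. Apt, F.~Rossi, and K.~B. Venable (2008):
\emph{A comparison of the notions of optimality in soft constraints and graphical games}.
arXiv:0810.2861.

\bibitem{a74}
W.~W. Armstrong (1974):
\emph{Dependency structures of data base relationships}.
In: Information Processing 74, North-Holland, pp.~580--583.

\bibitem{bdfs84}
C.~Beeri, M.~Dowd, R.~Fagin, and R.~Statman (1984):
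\emph{On the structure of Armstrong relations for functional dependencies}.
Journal of the ACM 31(1), pp.~30--46.

\bibitem{ggs05}
G.~Gottlob, G.~Greco, and F.~Scarcello (2005):
\emph{Pure Nash equilibria: hard and easy games}.
Journal of Artificial Intelligence Research 24, pp.~357--406.

\bibitem{hn13arxiv}
K.~Harjes and P.~Naumov (2013):
\emph{Functional dependence in strategic games}.
arXiv:1302.0447. Journal version: Notre Dame Journal of Formal Logic 57(3), 2016.

\bibitem{hn13sr}
K.~Harjes and P.~Naumov (2013):
\emph{Functional dependence in strategic games (extended abstract)}.
In: 1st International Workshop on Strategic Reasoning. arXiv:1303.0786.

\bibitem{kls01}
M.~J. Kearns, M.~L. Littman, and S.~P. Singh (2001):
\emph{Graphical models for game theory}.
In: UAI, Morgan Kaufmann, pp.~253--260.

\bibitem{mr86}
H.~Mannila and K.-J. R\"aih\"a (1986):
\emph{Design by example: an application of Armstrong relations}.
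Journal of Computer and System Sciences 33(2), pp.~126--141.

\end{thebibliography}

\end{document}
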